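# Inference in Sparse Bipartite Networks When Isolated Nodes Are Unobserved

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaboration networks are usually assembled from a list of links, so a node with no link never enters the sample. This paper determines what such a list reveals about a sparse, locally misspecified dyadic regression with nonparametric two-sided heterogeneity. Coefficients that measure an interaction between the two sides remain $\sqrt n$-estimable. For these we obtain the efficiency bound, a one-step estimator that comes arbitrarily close to it, and uniformly valid bias-aware confidence intervals. Every other slope contrast, and the average degree, can be estimated consistently but at no polynomial rate. Their minimax rate is $n^{-(\tau+o(1))/\log\log n}$, and we give $\tau$ in closed form for each of them. If single-authored projects are also discarded, no coefficient has a polynomial rate.

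## 1 Introduction

In a network with bounded average degree, a positive fraction of the nodes have no link. The theory of sparse dyadic regression in Graham (2024) and Candelaria and Zhang (2024) assumes that these nodes are observed, with their attributes. In applications they seldom are. Candelaria and Zhang collect their economists from the articles published in four journals, which misses everyone who did not publish there. Their descriptive statistics are consistent with such selection. The number of links per author has mean 1.58 and variance 1.35, whereas their sampling model forces the variance to be at least the mean, up to a term of order $1/n$. (The reported minimum is zero, and selection need not be the only departure from the model.) We ask which of their parameters can be learned from the links alone, and how accurately.

The difficulty is that a group with few links may be small, or may be large and rarely linked. We assume that expected degrees lie in known compact intervals bounded away from zero, so that the two explanations can be told apart in principle. We obtain three sets of results.

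First, we classify all slope contrasts. A contrast is $\sqrt n$-estimable if and only if it is determined by the part of the regression index that is not additive in scientist and project attributes. The other contrasts, and the average out-degree, have minimax rate $n^{-(\tau+o(1))/\log\log n}$. Each side of the network has its own constant, and $\tau$ is one of the two, their minimum, or their maximum, according to a simple algebraic rule. The lower bounds hold in every neighborhood of every interior data-generating process. For slopes, they hold even when the number of missing nodes is known.

Second, we show that the $\sqrt n$ rate depends on keeping the nodes of degree one. A coauthorship network omits single-authored papers. After this omission every slope has a subpolynomial rate, including the homophily coefficients.

Third, we develop robust inference for the $\sqrt n$-estimable contrasts. The optimal instrument solves the minimum mean squared error (MSE) problem of Candelaria and Zhang under two additional constraints. Under correct specification, the value of this problem is the exact local asymptotic minimax risk over all estimators. Under local misspecification, it is within a factor 1.25 of that risk.

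This paper is related to the literature on dyadic regression. The conditional logit estimators of Charbonneau (2017), Graham (2017) and Jochmans (2018) make no use of isolated nodes, but they are derived for additive node effects, whereas our graphon is nonparametric. Yan, Li and Zhang (2026) point out the selection bias from trimming zero-degree nodes and avoid it by penalization, which requires those nodes to be observed. Isolated nodes are also discarded in graphex models (Veitch and Roy, 2019; Xu et al., 2026), where the targets are different. Our estimating equations are adapted from the semiparametric odds ratio model for independent data (Liang and Qin, 2000; Chen, 2007; Tchetgen Tchetgen, Robins and Rotnitzky, 2010). The treatment of misspecification follows Donoho (1994), Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022). We know of no earlier minimax rate or efficiency bound for dyadic regression from a link list.

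The paper also draws on the literature on unseen species (Mao and Lindsay, 2007; Wu and Yang, 2019). The closest work is Wu and Yang (2019), from which we take the pairing of Chebyshev weights with moment-matching lower bounds. For independent counts whose intensities are bounded below and of constant average, they obtain the error $\exp\{-\Theta(\sqrt{\log n})\}$. The scale $\log n/\log\log n$ is familiar from Poisson mixtures with bounded support (Hengartner, 1997). Our problem differs in that both sides of a graph are truncated, the regression must hold under every alternative, and the researcher sees the whole graph and not only its degrees. Our main technical tool is a construction that alters the population on one side while preserving the expected degrees on the other. It gives the exact constants $\tau$ and is also the key step in the efficiency bound.

Section 2 sets out the model and the estimators. Section 3 gives the rates, Section 4 the coverage result, and Section 5 the optimality result. All proofs are in the appendix.

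**Notation.** For a measure $\nu$, write $\nu f=\int f\,d\nu$, $\nu^{\otimes2}=\nu\otimes\nu$, and $\|\nu\|$ for the total variation norm. The orthogonal projection onto a subspace $\mathcal V$ is $\Pi_{\mathcal V}$. We write $(d)_l=d(d-1)\cdots(d-l+1)$, $\Lambda$ for the logistic distribution function, and $\ell_n=\log n/\log\log n$. Constants $C$ do not depend on $n$ and may change from line to line.

## 2 Model

There are $N$ scientists with i.i.d. types $S_i=(X_i,A_i)\sim F$ and, independently, $M$ projects with i.i.d. types $T_j=(W_j,B_j)\sim G$. The components $A_i$ and $B_j$ are latent and take values in arbitrary Borel spaces. Given the types, the links $Y_{ij}$ are independent Bernoulli variables with means $p_{ij}=K(S_i,T_j)/n$. The regression model is

$$
\mu(x,w)\equiv\mathbb E[K(S,T)\mid X=x,W=w]=\exp\{\alpha+z(x,w)^\top\beta+n^{-1/2}\eta(x,w)\},\tag{2.1}
$$

where $z$ is known and $\eta$ is the misspecification. The logistic link used by Candelaria and Zhang changes $\mu$ by a factor $1+O(1/n)$. Rescaling $K$ by this factor changes the law of the network by $O(n^{-1/2})$ in total variation, so the two links are interchangeable here.

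We call $P=(N,M,F,G,K,\alpha,\beta,\eta)$ a *design*. Its expected degrees are

$$
\lambda_a(s)=\frac Mn\int K(s,t)\,G(dt),\qquad \lambda_p(t)=\frac Nn\int K(s,t)\,F(ds).
$$

**Assumption 1.** Fix constants $C_0$ and $\bar\sigma\ge0$, probability measures $\pi_a,\pi_p$, and nondegenerate compact intervals $I_a,I_p\subset(0,\infty)$. The function $z$ is bounded, and the components of $(1,z)$ are linearly independent in $L^2(\pi_a\otimes\pi_p)$. The design belongs to the class $\mathcal P_n$ defined by:

1. $N,M\ge n/C_0$, $\;|N+M-n|\le n/\log n$, and $0\le K\le C_0$.
2. Equation (2.1) holds with $|\alpha|,\|\beta\|\le C_0$, $\;\mathbb E\eta^2\le\bar\sigma^2$, and $\|\eta\|_\infty\le\log n$.
3. The laws $F_X$ of $X$ and $G_W$ of $W$ have densities in $[1/C_0,C_0]$ with respect to $\pi_a$ and $\pi_p$.
4. The functions $\lambda_a$ and $\lambda_p$ take values in $I_a$ and $I_p$.

Condition 1 lets $n$ differ slightly from $N+M$, so that the index does not disclose the population size. Condition 4 is specific to our problem. Without a lower bound on expected degrees, nodes that never link could be added to the population at will.

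The researcher observes the *link list*. This is the graph that remains after deleting the isolated nodes and forgetting the indices, together with the attributes $X_i,W_j$ of the remaining nodes. Let $\mathcal E$ be its set of links. For a pair $e=(i,j)$, write $D_e=(X_i,W_j)$, $X_e=X_i$ and $Z_e=z(D_e)$. The degrees are $d_i^a$ and $d_j^p$. The *team list* is defined in the same way after first deleting every project with $d_j^p=1$.

The parameters of interest are the contrasts $\Psi_c=c^\top\beta$, for $c\ne0$, and the average out-degree $\Psi_{\deg}=\mathbb E\lambda_a(S)$. Three subspaces govern the results:

$$
\mathcal V_a=\{b:z^\top b=f(x)\},\qquad\mathcal V_p=\{b:z^\top b=g(w)\},\qquad\mathcal V=\{b:z^\top b=f(x)+g(w)\}.
$$

Each equality is required to hold almost everywhere for some $f$ and $g$. Functions of the form $f(x)+g(w)$ are called *additive*. We have $\mathcal V_a+\mathcal V_p\subseteq\mathcal V$ and $\mathcal V_a\cap\mathcal V_p=\{0\}$. Put $\beta^\perp=\Pi_{\mathcal V^\perp}\beta$.

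**Example 1 (Homophily with main effects).** Let $z=(x,w,-(x-w)^2)^\top$ with scalar attributes. Then $\mathcal V_a$ and $\mathcal V_p$ are the first and second coordinate axes, and $\mathcal V$ is their sum.

**Example 2 (An additive regressor).** The simulations in Candelaria and Zhang use $z=\log(xw)$. With attributes bounded away from zero and infinity, this gives $\mathcal V=\mathbb R$ and $\mathcal V_a=\mathcal V_p=\{0\}$.

**Example 3 (Ignoring the truncation).** Let $x,w\in\{0,1\}$, $z=xw$, $\beta>0$, $\eta=0$ and $K=\mu$. Among listed nodes, the link frequency in cell $(x,w)$ is asymptotically proportional to $\mu(x,w)/\{(1-e^{-\lambda_a(x)})(1-e^{-\lambda_p(w)})\}$. The denominator is largest in cell $(1,1)$. A logistic regression on the listed nodes therefore converges to a slope strictly below $\beta$. This bias does not shrink with $n$, so intervals that allow for local misspecification do not cover it.

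### 2.1 Pairwise and Degree-Weighted Estimators

For $D=(x,w)$ and $D'=(x',w')$, define the double difference

$$
\square h(D,D')=h(x,w)+h(x',w')-h(x,w')-h(x',w).
$$

Let $\varphi_b=\square z\,\Lambda(-\square z^\top b)$ be the pairwise logit score. The initial estimator of $\beta^\perp$ is

$$
\tilde\beta\in\arg\min_{b\in\mathcal V^\perp,\ \|b\|\le C_0}\Big\|\sum_{e,e'\in\mathcal E}\varphi_b(D_e,D_{e'})\Big\|.\tag{2.2}
$$

The rest of $\beta$ requires an extrapolation to the missing nodes. For $I=[\underline\lambda,\bar\lambda]$, let

$$
\tau(I)=\log\frac{\sqrt{\bar\lambda}+\sqrt{\underline\lambda}}{\sqrt{\bar\lambda}-\sqrt{\underline\lambda}},\qquad\tau_a=\tau(I_a),\qquad\tau_p=\tau(I_p).
$$

Let $\mathsf T_{k,I}$ be the Chebyshev polynomial of degree $k$, rescaled from $[-1,1]$ to $I$. It is bounded by one on $I$, and $|\mathsf T_{k,I}(0)|=\cosh(k\tau(I))$. Define coefficients $q_l$ and weights $\omega_I$ by

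$$
1-\frac{\mathsf T_{k,I}(\lambda)}{\mathsf T_{k,I}(0)}=\sum_{l=1}^kq_l\lambda^l,\qquad\omega_I(d)=\sum_{l=1}^kq_l\,(d)_l.
$$

Take $k=\lfloor\ell_{|\mathcal E|}\rfloor$, and write $\omega_a,\omega_p$ for the weights built from $I_a,I_p$. Since $\omega_I(0)=0$, weighted sums over all nodes can be computed from the list. We set

$$
\hat N=\sum_i\omega_a(d_i^a),\qquad\hat M=\sum_j\omega_p(d_j^p),\qquad\hat\Psi_{\deg}=|\mathcal E|/\hat N.
$$

Fix bounded $\mathcal V$-valued functions $u$ and $v$ such that $z^\top b=u(x)^\top b+v(w)^\top b$ for all $b\in\mathcal V$. Let $\hat b_a$ minimize, over $b\in\mathcal V\cap\mathcal V_p^\perp$ with $\|b\|\le C_0$, the norm of

$$
\frac1{\hat N}\sum_i\omega_a(d_i^a)u(X_i)-\frac{\sum_{e\in\mathcal E}u(X_e)\exp\{-Z_e^\top\tilde\beta-u(X_e)^\top b\}}{\sum_{e\in\mathcal E}\exp\{-Z_e^\top\tilde\beta-u(X_e)^\top b\}}.\tag{2.3}
$$

Then $\hat\beta_a=\tilde\beta+\hat b_a$ estimates $\Pi_{\mathcal V_p^\perp}\beta$. Exchanging the two sides gives an estimator $\hat\beta_p$ of $\Pi_{\mathcal V_a^\perp}\beta$. Finally, $\hat\beta$ minimizes $\|\Pi_{\mathcal V_p^\perp}b-\hat\beta_a\|^2+\|\Pi_{\mathcal V_a^\perp}b-\hat\beta_p\|^2$.

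### 2.2 Minimum-MSE Estimator and Robust Confidence Interval

Let $c\perp\mathcal V$, and let $h$ be a fixed vector of basis functions of $(x,w)$. Define the instruments

$$
\hat H_e=e^{-Z_e^\top\tilde\beta}\;\frac{\sum_{e'\in\mathcal E}e^{-Z_{e'}^\top\tilde\beta}\,\square h(D_e,D_{e'})}{\sum_{e'\in\mathcal E}e^{-Z_{e'}^\top\tilde\beta}}.
$$

Write $e\sim e'$ when two links share a node, including when $e=e'$. With all sums over $\mathcal E$, the Jacobian, variance and bias components are

$$
\hat J=\sum_e\hat H_eZ_e^\top\Pi_{\mathcal V^\perp},\qquad
\hat\Sigma_H=\sum_{e\sim e'}\hat H_e\hat H_{e'}^\top,\qquad
\hat B_H=\frac{\sum_ee^{-Z_e^\top\hat\beta}}{\hat N+\hat M}\sum_ee^{Z_e^\top\hat\beta}\hat H_e\hat H_e^\top.
$$

Let $\hat\kappa$ minimize $\kappa^\top(\hat\Sigma_H+\bar\sigma^2\hat B_H)\kappa$ subject to $\hat J^\top\kappa=c$. The one-step estimator and its confidence interval are

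$$
\hat\Psi_c=c^\top\tilde\beta+\frac12\hat\kappa^\top\sum_e\hat H_e,\qquad
\widehat{CI}_{1-\gamma}=\hat\Psi_c\pm\hat s\;CV_\gamma\!\left(\frac{\bar\sigma(\hat\kappa^\top\hat B_H\hat\kappa)^{1/2}}{\hat s}\right).\tag{2.4}
$$

Here $\hat s^2=\hat\kappa^\top\hat\Sigma_H\hat\kappa$, and $CV_\gamma(t)$ is the $1-\gamma$ quantile of $|\mathcal N(t,1)|$. None of these statistics uses $N$, $M$ or $n$. The degree-weighted estimators enter only through $\hat B_H$, because the bound on $\eta$ refers to the whole population. Their consistency is all that is needed there.

## 3 Rates of Convergence

Our upper bounds are uniform over $\mathcal P_n$. Our lower bounds are local to an arbitrary reference design of the following kind.

**Assumption 2.** The reference design has $M=\lfloor\phi n\rfloor$ for some $\phi\in(0,1)$, $N=n-M$, $\eta=0$, and $(F_0,G_0,K_0,\alpha_0,\beta_0)$ free of $n$. The kernel $K_0$ is bounded, and the attribute densities are bounded away from zero and infinity. The limiting expected degrees $\lambda_a^0=\phi\int K_0\,dG_0$ and $\lambda_p^0=(1-\phi)\int K_0\,dF_0$ take values in compact subsets of the interiors of $I_a$ and $I_p$. The constant $C_0$ is sufficiently large given these objects.

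Let $\mathcal P_n(\varepsilon)$ consist of the designs in $\mathcal P_n$ with two properties. First, $(N/n,M/n,\alpha,\beta)$ is within $\varepsilon$ of $(1-\phi,\phi,\alpha_0,\beta_0)$. Second, for some independent couplings $(S,S^0)$ and $(T,T^0)$ with the reference types,

$$
\mathbb P(X\ne X^0)+\mathbb P(W\ne W^0)+\mathbb E|K(S,T)-K_0(S^0,T^0)|\le\varepsilon.
$$

A parameter $\Psi$ has *exponent at least* $\tau$ if some estimator has error $O_P(e^{-\tau\ell_n})$ uniformly over $\mathcal P_n$. It has *exponent at most* $\tau$ if, for every $\varepsilon>0$ and $\tau'>\tau$, there are designs $P_n,P_n'\in\mathcal P_n(\varepsilon)$, for large $n$, such that

- both have $\eta=0$;
- $|\Psi(P_n)-\Psi(P_n')|\ge e^{-\tau'\ell_n}$;
- the total variation distance between the two laws of the data tends to zero.

In that case no estimator has error $o_P(e^{-\tau'\ell_n})$ uniformly over $\mathcal P_n(\varepsilon)$. The rate $e^{-\tau\ell_n}=n^{-\tau/\log\log n}$ is slower than every power of $1/n$ and faster than every power of $1/\log n$.

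**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the link list is observed.*

1. *If $c\perp\mathcal V$, then $c^\top\tilde\beta-\Psi_c=O_P(n^{-1/2})$ uniformly over $\mathcal P_n$.*
2. *If $c\not\perp\mathcal V$, then $\Psi_c$ has exactly the following exponent, whether or not $N$ and $M$ are known.*

| | $c\perp\mathcal V_p$ | $c\not\perp\mathcal V_p$ |
|---|---|---|
| $c\perp\mathcal V_a$ | $\max(\tau_a,\tau_p)$ | $\tau_p$ |
| $c\not\perp\mathcal V_a$ | $\tau_a$ | $\min(\tau_a,\tau_p)$ |

3. *The average out-degree $\Psi_{\deg}$ has exponent exactly $\tau_a$.*

In Example 1, the homophily coefficient $\beta_3$ is $\sqrt n$-estimable. The parameters $\beta_1$, $\beta_2$ and $\beta_1+\beta_2$ have exponents $\tau_a$, $\tau_p$ and $\min(\tau_a,\tau_p)$. In Example 2, the coefficient can be recovered from either side, and the easier side sets the exponent $\max(\tau_a,\tau_p)$.

**Remark 1 (Auxiliary data).** If the population means $\mathbb Eu(X)$ and $\mathbb Ev(W)$ are known, they can replace the weighted means in (2.3) and in its analogue for projects. The proof of Theorem 1 then gives $\hat\beta-\beta=O_P(n^{-1/2})$. A few population averages thus restore the parametric rate for all slopes, although the population counts do not.

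**Theorem 2.** *Suppose Assumptions 1 and 2 hold and only the team list is observed. Then $\Psi_c$ has exponent at most $\tau_p$ for every $c\ne0$. If $c\perp\mathcal V$, the exponent is exactly $\tau_p$. It is attained by giving each link $(i,j)$ in (2.2) the weight $\omega_p(d_j^p-1)$.*

The coauthorship graph and the 2-core of the bipartite graph are functions of the team list, so the lower bound applies to both.

## 4 Asymptotic Size Control

**Assumption 3.** The components of $h$ are bounded and linearly independent modulo additive functions. Modulo additive functions, their span contains the components of $z$.

No smoothness is required of the graphon or of the attribute densities.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold and $0\ne c\perp\mathcal V$. For every $\gamma\in(0,1)$,*

$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n}\ \mathbb P_P\big(\Psi_c\in\widehat{CI}_{1-\gamma}\big)\ge1-\gamma.
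$$

## 5 Asymptotic Optimality

Expectations without a subscript in this section refer to the reference design, whose regression function is $\mu_0$. Let

$$
\mathcal H=\{H\in L^2(\pi_a\otimes\pi_p):\ \mathbb E[\mu_0H\mid X]=0,\ \ \mathbb E[\mu_0H\mid W]=0\}.
$$

Put $H^a=\mathbb E[K_0H\mid S]$ and $H^p=\mathbb E[K_0H\mid T]$, and define

$$
\Sigma(H_1,H_2)=\frac{\mathbb E[\mu_0H_1H_2]}{\phi(1-\phi)}+\frac{\mathbb E[H_1^aH_2^a]}{1-\phi}+\frac{\mathbb E[H_1^pH_2^p]}{\phi},
$$

$$
V^*=\min\big\{\Sigma(H,H)+\bar\sigma^2\,\mathbb E[\mu_0^2H^2]:\ H\in\mathcal H,\ \mathbb E[\mu_0HZ]=c\big\}.\tag{5.1}
$$

The objective is the worst-case MSE of Candelaria and Zhang for the instrument $H$. The loss of the isolated nodes appears only in the two constraints that define $\mathcal H$.

Let $\tilde Z$ be the residual from the $\mu_0$-weighted projection of $Z=z(X,W)$ on additive functions. Its components lie in $\mathcal H$, and $\mathbb E[\mu_0\tilde Z\tilde Z^\top]$ has range $\mathcal V^\perp$. Hence (5.1) is feasible exactly when $c\perp\mathcal V$.

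For any sequence of estimators $\hat\Psi$ based on the link list, define the local worst-case risk

$$
\mathcal R(\hat\Psi)=\lim_{L\to\infty}\ \lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n(\varepsilon)}\mathbb E_P\min\{n(\hat\Psi-\Psi_c)^2,L\}.
$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $0\ne c\perp\mathcal V$.*

1. *Let $h$ run through nested bases that satisfy Assumption 3 and whose union, together with the additive functions, has dense span in $L^2(\pi_a\otimes\pi_p)$. Then $\mathcal R(\hat\Psi_c)\le V_h$, where $V_h\downarrow V^*$.*
2. *Every estimator satisfies $\mathcal R(\hat\Psi)\ge0.8\,V^*$. If $\bar\sigma=0$, every estimator satisfies $\mathcal R(\hat\Psi)\ge V^*$.*

Part 2 requires neither regularity nor asymptotic linearity. It covers estimators that use degrees, paths, or any other feature of the graph. Under correct specification, therefore, the slow information about the missing nodes does not improve the interaction coefficients to first order.

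**Remark 2 (Multiplicative heterogeneity).** Suppose $K_0=\mu_0AB$ with $\mathbb E[A\mid X]=\mathbb E[B\mid W]=1$. Then $H^a=H^p=0$ on $\mathcal H$, so $V^*$ does not depend on the laws of $A$ and $B$. For $\bar\sigma=0$ it equals $c^\top\{\phi(1-\phi)\mathbb E[\mu_0\tilde Z\tilde Z^\top]\}^{+}c$, where $+$ denotes the Moore–Penrose inverse.

## 6 Conclusion

A list of links supports conventional robust inference on how the two sides of a sparse network sort. It supports only very slow learning about main effects and the average degree. If single-authored projects are removed, sorting also becomes slow to learn. In practice, nodes of degree one should be kept, and population averages should be collected when main effects are of interest. Our results are asymptotic, and the slow rates are sharp only to first order in the exponent. We have not determined the team-list exponent for $c\not\perp\mathcal V$, or the rates when only the largest connected component is kept.

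# Mathematical Appendix

Upper bounds are proved along an arbitrary sequence of designs in $\mathcal P_n$, which gives uniformity. Write $\bar\mu=e^{\alpha+z^\top\beta}$ and

$$
\hat\nu=\frac n{NM}\sum_{i,j}Y_{ij}\delta_{D_{ij}},\qquad\nu=\mathbb E\hat\nu=\mu\,(F_X\otimes G_W),\qquad\bar\nu=\bar\mu\,(F_X\otimes G_W).
$$

Assumption 1.2 gives $\|\nu-\bar\nu\|=O(n^{-1/2})$. Let $\check\nu$ be defined like $\hat\nu$, with $Y_{ij}\,\omega_p(d_j^p-1)$ in place of $Y_{ij}$.

## A Proofs of Theorems 1 and 2

We use three lemmas, which are proved in Appendix D.

**Lemma A.1.** *Suppose Assumption 1.1 holds.*

1. *For $|H|\le1$ and $|\varphi|\le1$, we have $\mathbb E[(\hat\nu-\nu)H]^2\le C/n$ and $\mathbb E[(\hat\nu-\nu)^{\otimes2}\varphi]^2\le C/n^2$. Consequently, $\mathbb E|(\hat\nu^{\otimes2}-\nu^{\otimes2})\varphi|\le Cn^{-1/2}$.*
2. *Let $a_1,a_2,m$ be uniformly bounded, with $\mathbb Ea_1(S)=\mathbb Ea_2(T)=0$. Then*

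$$
n^{-1/2}\Big[\sum_ia_1(S_i)+\sum_ja_2(T_j)+\sum_{i,j}(Y_{ij}-p_{ij})m(D_{ij})\Big]
$$

*is asymptotically centered normal, with variance the limit of $\frac Nn\mathbb Ea_1^2+\frac Mn\mathbb Ea_2^2+\frac{NM}{n^2}\mathbb E[\mu m^2]$, whenever that limit exists.*

**Lemma A.2.** *Suppose Assumption 1 holds. For deterministic $k$ with $|k-\ell_n|\le2$, and for $|f|,|\varphi|\le1$,*

$$
\mathbb E\Big|\frac1N\sum_i\omega_a(d_i^a)f(X_i)-\mathbb Ef(X)\Big|\le Ce^{-\tau_a\ell_n},\qquad
\mathbb E\big|(\check\nu^{\otimes2}-\nu^{\otimes2})\varphi\big|\le Ce^{-\tau_p\ell_n}.
$$

*The analogue of the first bound holds for projects. For either list, the data-driven $k$ satisfies $|k-\ell_n|\le2$ with probability tending to one.*

At most five values of $k$ are involved, so these bounds hold in probability for the data-driven $k$. The bounds in Lemmas A.1.1 and A.2 also hold uniformly over a bounded parameter $b$ when the test function has bounded derivatives in $b$. Indeed, the supremum of a smooth function on a cube is at most a constant times the sum of the $L^1$ norms of the function and its mixed partial derivatives, and the bounds apply to each of these.

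For the lower bounds, call a sequence $(N,M,F,G,K)$ a *base* if it has the reference $N$, $M$ and type spaces, and if uniformly

$$
dF/dF_0\to1,\qquad dG/dG_0\to1,\qquad K=(1+o(1))K_0.
$$

The reference project type may first be augmented by an independent coordinate that does not enter $K_0$. A base need not satisfy (2.1).

**Lemma A.3.** *Suppose Assumption 2 holds, and fix $\tau_a'>\tau_a$ and $\tau_p'>\tau_p$. Given a base, let $f(x)$, $g(w)$ and $\theta(t)$ satisfy*

$$
\|f\|_\infty=O(e^{-\tau_a'\ell_n}),\qquad\|g\|_\infty+\|\theta\|_\infty=O(e^{-\tau_p'\ell_n}),\qquad N\mathbb Ef\in\{0,1,2,\dots\},\qquad\mathbb Eg=0,
$$

*with expectations under the base. For large $n$ there is a population $P[f,g,\theta]$ in which scientists and projects carry additional bounded latent multipliers $R$ and $R'$, the kernel is $RR'K$, and the following hold.*

1. *There are $N(1+\mathbb Ef)$ scientists and $M$ projects. The regression function is*

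$$
\frac{\mathbb E[(1+\theta(T))K(S,T)\mid X=x,W=w]}{(1+f(x))(1+g(w))}.
$$

*For each $\varepsilon>0$, all requirements of $\mathcal P_n(\varepsilon)$ that do not concern $(\alpha,\beta,\eta)$ hold for large $n$.*

2. *In $P[0,0,0]$, the original types have laws $F$ and $G$. The conditional laws of the multipliers have mean one and do not depend on the base.*
3. *The total variation distance between the link lists under $P[f,g,0]$ and $P[0,0,0]$ tends to zero. So does the distance between the team lists under $P[0,0,\theta]$ and $P[0,0,0]$.*

### A.1 Step 1: The Pairwise Estimator

Let $\Phi(b)=\bar\nu^{\otimes2}\varphi_b$. The function $\bar\mu(D)\bar\mu(D')\Lambda(-\square z^\top\beta)$ is unchanged when $w$ and $w'$ are exchanged, while $\square z$ changes sign. Since $\square z^\top\beta=\square z^\top\beta^\perp$, it follows that $\Phi(\beta^\perp)=0$.

Next, $\square z^\top b=0$ almost everywhere only if $b\in\mathcal V$, as one sees by integrating out $D'$. Thus $-\nabla\Phi$ is positive definite on $\mathcal V^\perp$, uniformly over bounded $b$ and over designs. This gives $\|\Phi(b)\|\ge\|b-\beta^\perp\|/C$ on the domain of (2.2). By the definition of $\tilde\beta$,

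$$
\|\tilde\beta-\beta^\perp\|\le C\sup_{\|b\|\le C_0}\|(\hat\nu^{\otimes2}-\bar\nu^{\otimes2})\varphi_b\|=O_P(n^{-1/2}).
$$

This proves Theorem 1.1. The same inequality with $\check\nu$ in place of $\hat\nu$, together with Lemma A.2, proves the upper bound in Theorem 2. That estimator uses only the team list, because $\omega_p(0)=0$.

### A.2 Step 2: The Remaining Upper Bounds

Let $b_a=\Pi_{\mathcal V\cap\mathcal V_p^\perp}\beta$. For $b\in\mathcal V$, the function $u^\top b$ is constant if and only if $b\in\mathcal V_p$. Hence $e^{-z^\top\beta^\perp}\bar\nu$ is a product measure whose first factor is proportional to $e^{u^\top b_a}F_X$. By Step 1 and Lemmas A.1 and A.2, expression (2.3) equals

$$
\mathbb Eu-\frac{\mathbb E[u\,e^{u^\top(b_a-b)}]}{\mathbb E[e^{u^\top(b_a-b)}]}+O_P(e^{-\tau_a\ell_n}),
$$

uniformly in $b$. The nonrandom part vanishes at $b_a$. Its Jacobian is the covariance matrix of $u(X)$ under a boundedly tilted law, which is uniformly positive definite on $\mathcal V\cap\mathcal V_p^\perp$. Arguing as in Step 1, and then exchanging the sides, we obtain

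$$
\hat\beta_a-\Pi_{\mathcal V_p^\perp}\beta=O_P(e^{-\tau_a\ell_n}),\qquad\hat\beta_p-\Pi_{\mathcal V_a^\perp}\beta=O_P(e^{-\tau_p\ell_n}).
$$

So $c^\top\hat\beta_a$ attains $\tau_a$ when $c\perp\mathcal V_p$, and $c^\top\hat\beta_p$ attains $\tau_p$ when $c\perp\mathcal V_a$. Because $\mathcal V_a\cap\mathcal V_p=\{0\}$, the estimator $\hat\beta$ always attains $\min(\tau_a,\tau_p)$. These three statements cover the table.

Finally, $|\mathcal E|/N=\Psi_{\deg}+O_P(n^{-1/2})$ and $\hat N/N=1+O_P(e^{-\tau_a\ell_n})$. Hence $\hat\Psi_{\deg}$ attains $\tau_a$.

### A.3 Step 3: Lower Bounds

Put $\delta=e^{-\tau'\ell_n}$. In each case we compare with $P[0,0,0]$, whose regression function will be $\mu_0$, and apply Lemma A.3. Factors $e^{o(\ell_n)}$ in the separation are immaterial, since $\tau'$ can be decreased slightly.

*Slopes.* Take the reference design as the base. For $b\in\mathcal V$ with $c^\top b\ne0$, let

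$$
1+f=\frac{e^{-\delta u^\top b}}{\mathbb Ee^{-\delta u^\top b}},\qquad1+g=\frac{e^{-\delta v^\top b}}{\mathbb Ee^{-\delta v^\top b}}.
$$

Then $P[f,g,0]$ has the same $N$ and $M$ as the base. It satisfies (2.1) with $\eta=0$, $\alpha=\alpha_0+O(\delta)$ and $\beta=\beta_0+\delta b$. The lemma applies if $\tau'>\max(\tau_a,\tau_p)$. If $b\in\mathcal V_a$, then $g=0$ and $\tau'>\tau_a$ suffices. If $b\in\mathcal V_p$, then $f=0$ and $\tau'>\tau_p$ suffices. This matches every entry of the table.

*Average degree.* Use the same base, $\tau'>\tau_a$, and the constant $f=\lceil N\delta\rceil/N$. Then $P[f,0,0]$ is correctly specified, and its average out-degree is that of $P[0,0,0]$ divided by $1+f$.

*Team lists.* Let $\tau'>\tau_p$. Give each project an independent fair sign $\varsigma$. Take the base with the reference type laws and

$$
K=K_0(1+\varsigma\psi),\qquad\psi=\frac{\exp(\delta z^\top c/\log n)-1}{\delta}=O(1/\log n).
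$$

Its regression function is $\mu_0$. With $\theta=\delta\varsigma$, the regression function of $P[0,0,\theta]$ is $\mu_0(1+\delta\psi)$. This is (2.1) with $\eta=0$ and $\beta=\beta_0+\delta c/\log n$. ∎

## B Proof of Theorem 3

### B.1 Step 1: Population Instruments

Let $\rho=e^{-z^\top\beta^\perp}$, and let $Q$ be the probability measure proportional to $\rho\,d\bar\nu$. It is a product measure. Define

$$
h^\circ(D)=\int\square h(D,D')\,Q(dD'),\qquad H=\rho\,h^\circ.
$$

The function $h^\circ$ is the residual from projecting $h$ on additive functions in $L^2(Q)$. Therefore

$$
\mathbb E[\bar\mu H\mid X]=\mathbb E[\bar\mu H\mid W]=0.\tag{B.1}
$$

With $H^a=\mathbb E[KH\mid S]$ and $H^p=\mathbb E[KH\mid T]$, put $J=\mathbb E[\bar\mu HZ^\top]$, $B_H=\mathbb E[\bar\mu^2HH^\top]$ and

$$
\Sigma_H=\frac{n^2}{NM}\mathbb E[\mu HH^\top]+\frac nN\mathbb E[H^aH^{a\top}]+\frac nM\mathbb E[H^pH^{p\top}].
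$$

These matrices are bounded. By Assumptions 1.3 and 3, $\Sigma_H$ is uniformly positive definite. By (B.1), $J$ vanishes on $\mathcal V$. For a unit vector $b\in\mathcal V^\perp$, choose the $\kappa_b$ for which $\kappa_b^\top h-z^\top b$ is additive. Then $\|\kappa_b\|\le C$ and

$$
\kappa_b^\top Jb=(\bar\nu\rho)\,Q\big[\{(z^\top b)^\circ\}^2\big]\ge1/C.
$$

So $J$ is uniformly injective on $\mathcal V^\perp$. The minimizer $\kappa$ of $\kappa^\top(\Sigma_H+\bar\sigma^2B_H)\kappa$ subject to $J^\top\kappa=c$ is thus bounded, bounded away from zero, and continuous in the three matrices.

### B.2 Step 2: Consistency of the Components

We first show that

$$
n^{-1}\sum_{e\in\mathcal E}\|\hat H_e-H(D_e)\|^2=o_P(1).\tag{B.2}
$$

The instruments $\hat H_e$ are bounded, and replacing $\tilde\beta$ by $\beta^\perp$ changes them by $O_P(n^{-1/2})$ uniformly. Also $\hat\nu\rho-\bar\nu\rho=o_P(1)$. It remains to control $(\hat\nu-\nu)[\rho\,\square h(D_e,\cdot)]$.

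Condition on $S_i$, $T_j$ and $Y_{ij}=1$, where $e=(i,j)$. Deleting nodes $i$ and $j$ changes $\hat\nu$ by at most $C(d_i^a+d_j^p)/n$, and degrees have bounded conditional moments. The remaining network is independent of the conditioning variables. By Lemma A.1.1, the conditional second moment of the term in question is $O(1/n)$. This proves (B.2).

We have $\sum_{(i,j)\in\mathcal E}(d_i^a+d_j^p)^2=O_P(n)$. So (B.2) and the Cauchy–Schwarz inequality allow us to replace $\hat H_e$ by $H(D_e)$ in $\hat\Sigma_H$ at a cost of $o_P(n)$. Let $s_n=NM/n$. The resulting sum has mean $s_n^2\Sigma_H/n+O(1)$. The three terms of $\Sigma_H$ come from equal links, links sharing a scientist, and links sharing a project. The variance of the sum is $O(n)$ by the count in Section D.1, because only connected configurations contribute.

Lemma A.1.1 and the consistency of $\hat\beta$, $\hat N/N$ and $\hat M/M$ handle the other two components. For $\hat B_H$, we use $\bar\nu(e^{-z^\top\beta})\,\bar\nu(e^{z^\top\beta}HH^\top)=B_H$. We conclude that

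$$
\hat J/s_n-J,\qquad n\hat\Sigma_H/s_n^2-\Sigma_H,\qquad n\hat B_H/s_n^2-B_H,\qquad s_n\hat\kappa-\kappa
$$

are all $o_P(1)$.

### B.3 Step 3: Expansion and Coverage

Let $U(b)=\frac12\hat\nu^{\otimes2}\big[e^{-\{z(D)+z(D')\}^\top b}\,\square h\big]$. Then

$$
\frac1{2s_n}\sum_e\hat H_e=\frac{U(\tilde\beta)}{\hat\nu(e^{-z^\top\tilde\beta})}.
$$

Substitute $\hat\nu=\bar\nu+(\hat\nu-\bar\nu)$ and use the symmetry of $\square h$, (B.1) and Lemma A.1.1. This gives

$$
U(\beta^\perp)=(\bar\nu\rho)\,\hat\nu H+O_P(1/n),\qquad\nabla U(\beta^\perp)=-(\bar\nu\rho)J+o_P(1).
$$

The second derivatives of $U$ are $O_P(1)$ on bounded sets. Hence

$$
\frac1{2s_n}\sum_e\hat H_e=\hat\nu H-J(\tilde\beta-\beta^\perp)+o_P(n^{-1/2}).
$$

Since $J^\top\kappa=c$ and $c^\top\beta^\perp=\Psi_c$, the initial estimator cancels in (2.4). Using $\bar\nu H=0$, we obtain

$$
\sqrt n(\hat\Psi_c-\Psi_c)=\sqrt n(\hat\nu-\nu)\kappa^\top H+\mathbb E[\bar\mu\,\eta\,\kappa^\top H]+o_P(1).\tag{B.3}
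$$

The Hoeffding decomposition gives

$$
(\hat\nu-\nu)H=\frac1N\sum_i\{H^a(S_i)-\nu H\}+\frac1M\sum_j\{H^p(T_j)-\nu H\}+\frac1{s_n}\sum_{i,j}(Y_{ij}-p_{ij})H(D_{ij})+O_P(1/n).
$$

By Lemma A.1.2, along subsequences the first term in (B.3) is asymptotically normal with variance $\kappa^\top\Sigma_H\kappa$. The second term is at most $\bar\sigma(\kappa^\top B_H\kappa)^{1/2}$ in absolute value. Step 2 shows that (2.4) uses consistent estimates of both quantities. The function $CV_\gamma$ is continuous and increasing on $[0,\infty)$, which gives the coverage bound. ∎

## C Proof of Theorem 4

### C.1 Step 1: Attainment

Consider designs in $\mathcal P_n(\varepsilon_n)$ with $\varepsilon_n\to0$. Under the couplings, $H$, $H^a$ and $H^p$ are bounded and converge in mean square to their reference versions. Hence $J$, $\Sigma_H$ and $B_H$ converge too. By (B.3) and a diagonal argument, $\mathcal R(\hat\Psi_c)\le V_h$, where $V_h$ is the value of (5.1) over the span of $\rho h^\circ$.

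The map $h\mapsto\rho h^\circ$ is continuous from $L^2$ into $\mathcal H$ and vanishes on additive functions. It sends $H/\rho$ to $H$ for every $H\in\mathcal H$. The spans therefore approximate the minimizer of (5.1) arbitrarily well. The resulting error in the constraint lies in $\mathcal V^\perp$ and tends to zero. It can be removed by a vanishing correction from the first basis, whose Jacobian is injective on $\mathcal V^\perp$. Thus $V_h\downarrow V^*$.

### C.2 Step 2: A Least Favorable Direction

Let $H^*$ solve (5.1). Put $\Sigma^*=\Sigma(H^*,H^*)$ and $\mathcal B^2=\bar\sigma^2\mathbb E[\mu_0^2H^{*2}]$, so that $V^*=\Sigma^*+\mathcal B^2$. There is a Lagrange multiplier $b$ such that

$$
\Sigma(H^*,H)+\bar\sigma^2\mathbb E[\mu_0^2H^*H]=b^\top\mathbb E[\mu_0HZ]\qquad\text{for all }H\in\mathcal H.\tag{C.1}
$$

Taking $H=H^*$ gives $c^\top b=V^*$. Set

$$
a_1=\frac{H^{*a}}{1-\phi},\qquad a_2=\frac{H^{*p}}\phi,\qquad\dot\eta=-\bar\sigma^2\mu_0H^*.
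$$

Then $\mathbb E[a_1\mid X]=\mathbb E[a_2\mid W]=0$.

The additive functions are closed in $L^2$ of a product measure, and hence in the equivalent $\mu_0$-weighted norm. They therefore form the orthogonal complement of $\mathcal H$ in that norm. By (C.1), there are a constant $b_0$ and mean-zero functions $f(x)$, $g(w)$ such that

$$
m\equiv b_0+z^\top b+\dot\eta+f+g-\mu_0^{-1}\,\mathbb E[K_0(a_1+a_2)\mid x,w]\tag{C.2}
$$

equals $H^*/\{\phi(1-\phi)\}$. It follows that

$$
\mathcal I\equiv(1-\phi)\mathbb Ea_1^2+\phi\,\mathbb Ea_2^2+\phi(1-\phi)\mathbb E[\mu_0m^2]\tag{C.3}
$$

equals $\Sigma^*$.

Now truncate $a_1,a_2,f,g,\dot\eta$, and recenter the first four so that their mean restrictions still hold. Redefine $m$ and $\mathcal I$ by (C.2) and (C.3). All functions are then bounded, $\mathbb E\dot\eta^2\le\bar\sigma^2\mathcal B^2$, and $\mathcal I$ is arbitrarily close to $\Sigma^*$.

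### C.3 Step 3: Reduction to a Normal Mean

For $r\in\mathbb R$, define a base by

$$
F_r=(1+ra_1/\sqrt n)F_0,\qquad G_r=(1+ra_2/\sqrt n)G_0,\qquad K_r=K_0\,m_r(x,w).
$$

Here $m_r$ is chosen to make the regression function of the base exactly

$$
\mu_0\exp\{r(b_0+z^\top b+\dot\eta)/\sqrt n\}\,(1+rf/\sqrt n)(1+rg/\sqrt n).
$$

By (C.2), $m_r=1+rm/\sqrt n+O(1/n)$ uniformly.

The last two factors may take the base outside the model, and Lemma A.3 removes them. The population $P_r[rf/\sqrt n,\,rg/\sqrt n,\,0]$ satisfies (2.1) with $\beta=\beta_0+rb/\sqrt n$ and $\eta=r\dot\eta$. It belongs to $\mathcal P_n(\varepsilon)$ for large $n$ whenever $|r|<1/\mathcal B$, where $1/0=\infty$. Its parameter is $\Psi_c=c^\top\beta_0+rV^*/\sqrt n$. Its link list is within $o(1)$ in total variation of that under $P_r[0,0,0]$.

In the family $P_r[0,0,0]$, reveal all nodes, types and multipliers. This can only lower the minimax risk. By Lemma A.3.2, the laws of the multipliers cancel from the likelihood ratio. With $p_{ij}$ the link probabilities at $r=0$, the log likelihood ratio against $r=0$ is

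$$
\sum_i\log\Big(1+\frac{ra_1(S_i)}{\sqrt n}\Big)+\sum_j\log\Big(1+\frac{ra_2(T_j)}{\sqrt n}\Big)+\sum_{i,j}\big[Y_{ij}\log m_r(D_{ij})-p_{ij}\{m_r(D_{ij})-1\}\big]+O_P(n^{-1/2}).
$$

A second-order expansion and Lemma A.1 show that this equals $r\Xi_n-r^2\mathcal I/2+o_P(1)$, where $\Xi_n\rightsquigarrow\mathcal N(0,\mathcal I)$. The experiments therefore converge to the observation of one $\mathcal N(r,1/\mathcal I)$ variable.

Fix $r_1<1/\mathcal B$ and a finite subset of $[-r_1,r_1]$. Projecting an estimator onto the corresponding range of $\Psi_c$ reduces its loss, and bounds that loss by $L$ when $L$ is large. The total variation replacement then changes risks by $o(1)$. By the asymptotic representation theorem (van der Vaart, 1998, Theorems 9.3 and 9.4), any subsequential limit laws of the rescaled estimator are those of a randomized estimator in the normal experiment. Risks of bounded estimators in that experiment are equicontinuous in $r$. Refining the finite subset therefore gives

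$$
\mathcal R(\hat\Psi)\ge V^{*2}\,\mathsf R(r_1,1/\mathcal I),
$$

where $\mathsf R(r_1,s^2)$ is the minimax MSE for a normal mean in $[-r_1,r_1]$ with variance $s^2$.

It is known that $\mathsf R(r_1,s^2)\ge0.8\,r_1^2s^2/(r_1^2+s^2)$, and that $\mathsf R(r_1,s^2)\to s^2$ as $r_1\to\infty$ (Donoho, Liu and MacGibbon, 1990). Let $r_1\uparrow1/\mathcal B$ and $\mathcal I\to\Sigma^*$. The first fact gives the bound $0.8\,V^{*2}/(\Sigma^*+\mathcal B^2)=0.8\,V^*$. When $\bar\sigma=0$, the second gives $V^{*2}/\Sigma^*=V^*$. ∎

## D Proofs of Lemmas A.1–A.3

### D.1 Proof of Lemma A.1

For each pair $e=(i,j)$, let $\xi_e=Y_e\delta_{D_e}-\nu/n$. This random measure has mean zero and norm at most $Y_e+C/n$. It is independent of any collection of pairs that share no node with $e$.

Expand $\mathbb E[(\sum_e\xi_e)^{\otimes2}\varphi]^2$ as a sum over quadruples of pairs. A term vanishes if one of its four pairs shares no node with the other three. Otherwise its $l$ distinct pairs form a graph with at most two components, and hence at most $l+2$ nodes. By conditional independence, such a term is $O(n^{-l})$. Each of the finitely many shapes occurs $O(n^{l+2})$ times, so the total is $O(n^2)$.

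Connected configurations have at most $l+1$ nodes and contribute $O(n)$. Only these occur in $\mathbb E[\sum_e\xi_eH]^2$. Rescaling by powers of $n/(NM)$ proves part 1.

For part 2, condition on the types. After scaling by $n^{-1/2}$, the third sum has independent centered terms of size $O(n^{-1/2})$. Its conditional variance is $(NM/n^2)\mathbb E[\mu m^2]+o_P(1)$, by the law of large numbers for two-sample U-statistics. Along subsequences, its conditional characteristic function thus converges in probability to a nonrandom Gaussian one. The first two sums are functions of the types and satisfy the Lindeberg condition. Taking expectations of the product of characteristic functions completes the proof. ∎

### D.2 Proof of Lemma A.2

Let $d$ be a sum of independent Bernoulli variables with probabilities at most $C/n$ and total mean $\hat\lambda\le C$. Counting tuples with a repeated index gives $0\le\hat\lambda^l-\mathbb E(d)_l\le C^l/n$. Also,

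$$
\mathbb E(d)_l^2=\sum_{r=0}^l\binom lr^2r!\;\mathbb E(d)_{2l-r}\le C^l\,l!.
$$

The Chebyshev recursion gives $\sum_l|q_l|\le C^k$. Hence, for every $\lambda\in I$,

$$
|\mathbb E\omega_I(d)-1|\le2e^{-k\tau(I)}+C^k\big(|\hat\lambda-\lambda|+1/n\big),\qquad\mathbb E\omega_I(d)^2\le C^kk!.\tag{D.1}
$$

For $|k-\ell_n|\le2$, we have $\log k!\le k\log k=\log n-(1+o(1))\ell_n\log\log\log n$. Therefore

$$
C^k(k!/n)^{1/2}=o(e^{-\tau\ell_n})\quad\text{for every fixed }C\text{ and }\tau.\tag{D.2}
$$

*First bound.* Given the project types, the terms $\omega_a(d_i^a)f(X_i)$ are i.i.d. Given also $S_i$, the degree has mean $\hat\lambda_i=n^{-1}\sum_jK(S_i,T_j)$, and $\mathbb E|\hat\lambda_i-\lambda_a(S_i)|^2\le C/n$. By (D.1), the mean absolute error is at most $2e^{-k\tau_a}+C^k(k!/n)^{1/2}$. Now apply (D.2).

*Second bound.* Write $\check\nu=M^{-1}\sum_j\xi_j$, where $\xi_j=(n/N)\sum_iY_{ij}\,\omega_p(d_j^p-1)\delta_{D_{ij}}$. Given the scientist types, the $\xi_j$ are i.i.d. Since $d\,\omega_p(d-1)=\sum_lq_l(d)_{l+1}$, the conditional second moment of $\|\xi_j\|$ is at most $v_k=C^kk!$.

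Let $\bar\xi$ and $\nu_N$ be the conditional means of $\check\nu$ and $\hat\nu$, and note that $\|\nu_N\|\le C$. Given the types and $Y_{ij}=1$, the variable $d_j^p-1$ is a Bernoulli sum to which (D.1) applies. This yields

$$
(\mathbb E\|\bar\xi-\nu_N\|^2)^{1/2}\le Ce^{-k\tau_p}+C^kn^{-1/2}.
$$

The same bound, up to a constant, then holds for $\mathbb E|(\bar\xi^{\otimes2}-\nu_N^{\otimes2})\varphi|$.

Next expand $\check\nu^{\otimes2}-\bar\xi^{\otimes2}$ in the centered measures $\xi_j-\bar\xi$. The linear terms have mean absolute value $O(\sqrt{v_k/n})$. The diagonal terms and the degenerate off-diagonal terms have mean absolute value $O(v_k/n)$. Finally, $\nu_N^{\otimes2}\varphi$ is a bounded V-statistic in the $S_i$, so it is within $O(n^{-1/2})$ of $\nu^{\otimes2}\varphi$ in mean. Adding these bounds and using (D.2) gives the claim.

*Choice of $k$.* With probability tending to one, the link list has between $n/C$ and $Cn$ links, by Lemma A.1. The same is true of the team list. Indeed, given the scientist types the projects are i.i.d., and their conditional mean degrees converge in mean square to $\lambda_p(T_j)\in I_p$. The conditional probability that a project has at least two links is thus bounded away from zero, with probability tending to one. In both cases $\ell_{|\mathcal E|}-\ell_n=o_P(1)$. ∎

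### D.3 Proof of Lemma A.3

**Construction.** Choose compact intervals $I_a'$ and $I_p'$ inside the interiors of $I_a$ and $I_p$, whose own interiors contain the closed ranges of $\lambda_a^0$ and $\lambda_p^0$. By continuity of $\tau(\cdot)$, they can be chosen together with $\iota>0$ so that

$$
(1+\iota)\tau(I_a')<\tau_a',\qquad(1+\iota)\tau(I_p')<\tau_p'.
$$

In this proof, $k=\lceil(1+\iota)\ell_n\rceil$ and $\zeta=1/\log n$. Note that $k!=n^{1+\iota+o(1)}$.

Consider one side, with interval $I'=[\underline\lambda,\bar\lambda]$. Let $\lambda_0<\dots<\lambda_k$ be the points of $I'$ where $|\mathsf T_{k,I'}|=1$, and let $\mathsf L_0,\dots,\mathsf L_k$ be their Lagrange polynomials. Define the signed measures

$$
\Delta_0=\sum_l\mathsf L_l(0)\,\delta_{\lambda_l},\qquad\Delta_1=\sum_l\mathsf L_l'(0)\,\delta_{\lambda_l}.
$$

For polynomials $q$ of degree at most $k$, we have $\Delta_0q=q(0)$ and $\Delta_1q=q'(0)$. Both $\mathsf L_l(0)$ and $\mathsf T_{k,I'}(\lambda_l)$ alternate in sign, and $\mathsf L_l'(0)=-\mathsf L_l(0)\sum_{r\ne l}1/\lambda_r$. Therefore

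$$
\|\Delta_0\|=|\mathsf T_{k,I'}(0)|\le e^{k\tau(I')},\qquad|\Delta_1|\le(k/\underline\lambda)\,|\Delta_0|.
$$

Consider a node on this side whose type has reference degree $\lambda^0$. For a sufficiently small constant $c_1>0$, there is $\lambda^\dagger\in I'$, an affine function of $\lambda^0$, such that

$$
\Upsilon=c_1\frac{|\Delta_0|}{\|\Delta_0\|}+c_1\delta_{\bar\lambda}+(1-2c_1)\delta_{\lambda^\dagger}
$$

has mean $\lambda^0$. Let $(f_0,f_1)=(f(x),0)$ for a scientist and $(f_0,f_1)=(g(w),\theta(t))$ for a project. Set

$$
\Gamma=(1-\zeta)\delta_{\lambda^0}+\zeta\Upsilon+f_0\Delta_0+f_1\lambda^0\Delta_1.
$$

The assumptions give $(|f_0|+k|f_1|)\|\Delta_0\|=o(\zeta)$. So $\Gamma$ is a nonnegative measure on $I'$ for large $n$. It satisfies

$$
\int d\Gamma=1+f_0,\qquad\int\frac\lambda{\lambda^0}\,\Gamma(d\lambda)=1+f_1.\tag{D.3}
$$

Draw $N(1+\mathbb Ef)$ scientists from $F(ds)\Gamma_s(d\lambda)/(1+\mathbb Ef)$, and draw $M$ projects from $G(dt)\Gamma_t(d\lambda)$. Give each node the multiplier $\lambda/\lambda^0$.

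**Parts 1 and 2.** The regression formula and part 2 follow from (D.3) and the construction. Also by (D.3), $f$ and $g$ have no effect on the expected degrees of the opposite side. A node with value $\lambda\in I'$ has expected degree $(1+o(1))\lambda$, which lies in the required interval for large $n$. The multipliers are bounded and equal one with probability tending to one. The original types have densities tending uniformly to one relative to the reference. The remaining requirements of $\mathcal P_n(\varepsilon)$ follow.

**Part 3: reduction to one side.** Replace each Bernoulli$(p_{ij})$ link by the indicator that a Poisson$(p_{ij})$ count is positive. The $\chi^2$ divergence is $O(p_{ij}^3)$ per pair, so the law of the network changes by $O(n^{-1/2})$ in total variation.

We perturb one side at a time, passing from $P[0,0,0]$ to $P[f,0,0]$ and then to $P[f,g,0]$, or directly to $P[0,0,\theta]$. In each comparison, the types and multipliers on the opposite side have the same law, and we condition on all of them. The nodes on the perturbed side, with their vectors of counts, are then i.i.d.

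A node with value $\lambda$ has a Poisson$(y\lambda)$ total count, where $y\le C$ depends on its original type but not on $\lambda$. Given the total, the allocation among partners does not depend on $\lambda$.

Call a node *dropped* if its total count is zero in the link-list comparisons, or at most one in the team-list comparison. The *record* of any other node is its original type and its vector of counts. The observed list is a function of the conditioning variables and the unordered records. It suffices to compare the laws of those records.

**Part 3: one node.** Assume $y>0$, since otherwise the node is always dropped. Let $\mathsf p_d(\lambda)$ be the Poisson$(y\lambda)$ probability of $d$, and define the linear functional

$$
\mathcal Lq=f_0\{\Delta_0q-q(0)\}+f_1\lambda^0\{\Delta_1q-q'(0)\}.
$$

We have $\mathsf p_d(0)=0$ for $d\ge1$ and $\mathsf p_d'(0)=0$ for $d\ge2$. So for every retained value of $d$, the perturbation changes $\int\mathsf p_d\,d\Gamma$ by exactly $\mathcal L\mathsf p_d$. The unperturbed value is at least $c_1\zeta\,\mathsf p_d(\bar\lambda)$.

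The functional $\mathcal L$ annihilates polynomials of degree at most $k$, and $|\mathcal L(\cdot-\bar\lambda)^l|\le C^l$. Apply it in both variables to the identity

$$
\sum_{d\ge0}\frac{\mathsf p_d(\lambda)\mathsf p_d(\lambda')}{\mathsf p_d(\bar\lambda)}=\exp\Big\{\frac{y(\lambda-\bar\lambda)(\lambda'-\bar\lambda)}{\bar\lambda}\Big\}.
$$

This gives

$$
\sum_{d\ge0}\frac{(\mathcal L\mathsf p_d)^2}{\mathsf p_d(\bar\lambda)}=\sum_{l>k}\frac{(y/\bar\lambda)^l}{l!}\{\mathcal L(\cdot-\bar\lambda)^l\}^2\le\frac{C^k}{k!}.\tag{D.4}
$$

Let $\mathsf P_0$ and $\mathsf P_1$ be the unperturbed and perturbed laws of one node's outcome, which is either a record or "dropped". Put

$$
\tilde{\mathsf P}=\frac{\mathsf P_0+(\mathbb Ef_0)\,\delta_{\rm dropped}}{1+\mathbb Ef_0}.
$$

By (D.4), the records contribute at most $C^k/(\zeta k!)$ to $\chi^2(\mathsf P_1,\tilde{\mathsf P})$. The outcome "dropped" has probability at least $e^{-C}$ under $\tilde{\mathsf P}$. The change in its probability is minus the total change over records, so by the Cauchy–Schwarz inequality it contributes a term of the same order. Hence

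$$
n\,\chi^2(\mathsf P_1,\tilde{\mathsf P})\le n^{-\iota+o(1)}\to0,
$$

uniformly in the conditioning variables. The product laws over $O(n)$ nodes therefore merge in total variation. This completes the proof when $\mathbb Ef_0=0$.

**Part 3: a change in the number of nodes.** Suppose $\mathbb Ef>0$. Under $\tilde{\mathsf P}$, the records of $N(1+\mathbb Ef)$ scientists have the law of the records of $N'$ scientists drawn from $\mathsf P_0$. Here $N'$ is binomial, with mean $N$ and variance at most $N\mathbb Ef$.

Given their number, the records are i.i.d. with a law that does not depend on $N'$. That number is Binomial$(N',q)$, where $q\le1-e^{-C}$. By unimodality, the total variation distance between Binomial$(m,q)$ and Binomial$(m+1,q)$ is $q$ times the largest atom of the former. It is therefore at most $C/\sqrt m$. Replacing $N'$ by $N$ costs at most

$$
C\,\mathbb E|N'-N|/\sqrt n\le C(\mathbb Ef)^{1/2}\to0.\qquad∎
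$$
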